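\documentclass{autart}
\usepackage{amsmath,amssymb}

\begin{document}
\begin{frontmatter}

\title{A Passive Inertia-Completion Approach for Exact Linearization of Rigid Revolute Robot Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks when a rigid revolute manipulator can respond exactly linearly to an external force that is not measured. Continuous position and velocity feedback of any order cannot achieve this in joint space if the end-effector has three rotational freedoms. We show that adding an ideal passive mechanism of linear transmissions and Scotch yokes removes the obstruction, and we determine all the linear dynamics that a known arm can then have, in joint space or on a closed nonsingular Cartesian workspace. They are the transfer matrices of relative degree two whose high-frequency inertia is symmetric and exceeds that of the arm. For $n$ joints, $O(n^4)$ bodies suffice, however small the excess. The result follows from a synthesis theorem: every positive definite inertia matrix given by arithmetic, square roots, sines and arcsines on a compact or periodic domain is realized exactly by a mechanism of polynomial size in which every body has positive mass. For an arm with parameters in a known compact convex set, one tunable mechanism gives global adaptive tracking in free motion, and the certainty-equivalence dynamics are linear with no remainder. These are existence results, and the constants are large.
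\end{abstract}

\begin{keyword}
Inertia completion, exact linearization, mechanical network synthesis, adaptive control, robot manipulators.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Making a robot manipulator behave as a linear system is one of the oldest aims of robot control. Adaptive inverse dynamics \cite{Craig,Middleton} pursues this aim in free motion, whereas the controller of Slotine and Li \cite{Slotine} keeps the closed loop nonlinear. In teaching and teleoperation, the relevant map is the one from an external force to the motion. It can be linearized if the force is measured \cite{Hogan,Khatib}; see \cite{Cruz} on the need for force or acceleration signals. Without them, the force enters through the inverse of the variable inertia matrix. Wang \cite{Wang} posed the problem of connecting this map to linear dynamics, and obtained adaptive controllers whose certainty-equivalence dynamics consist of a linear part and a remainder of arbitrarily high differential order. These controllers retain the physical inertia, a property called inertia invariance in \cite{Wang}, and the remainder stays nonlinear.

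Another line of work addresses the inertia itself. Changing coordinates makes it constant only if its curvature vanishes \cite{Koditschek,Bedrossian}. Redistribution of mass, counterweights and gears yield a constant joint-space inertia for suitably designed arms \cite{Yang,Youcef,Arakelian}. To our knowledge, these results do not say which inertias a given arm can attain, or whether it can be made exactly linear in Cartesian space. Mechanical network synthesis \cite{Smith} treats such questions for linear systems. The closest nonlinear result that we know is due to Kourganoff \cite[Theorem 2]{Kourganoff}. Combining Nash's embedding theorem \cite{Nash56} with the universality of linkages \cite{Kempe,Kapovich}, he showed that the kinetic energy of a linkage can approximate any metric on a compact manifold. That result is approximate, gives no bound on the number of parts, and leaves the auxiliary parts massless. Giving them mass creates a regress, since the parts that cancel one nonlinearity introduce others.

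In this paper, we end this regress and solve the synthesis problem exactly for ideal rigid mechanisms. If a positive definite $n\times n$ matrix function on a compact or periodic domain is computed by $S$ elementary operations, then it is the inertia matrix of a mechanism with $O(nS+n^4)$ bodies, all of positive mass (Theorem 2). The main step shows that each operation can be performed by a bounded group of bodies whose total kinetic energy is a constant quadratic form in its input velocities. Attaching such a mechanism to a revolute arm completes its inertia to a prescribed larger one. This gives a necessary and sufficient condition for a transfer matrix to be the exact response of a known arm to an unmeasured force, in joint space or away from Cartesian singularities (Theorem 3). For uncertain parameters in a known compact convex set, it gives an adaptive controller with no remainder in the sense of certainty equivalence (Theorem 4). We first show that continuous feedback alone cannot do this for a spatial arm (Theorem 1).

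\section{Equations of Motion of Robot Manipulators}

We consider a rigid serial arm with a fixed base and $n$ revolute joints,
\begin{equation}\label{arm}
M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau+\tau^\ast .
\end{equation}
Here $M$, $C$ and $g$ are the usual inertia, Coriolis and gravity terms, $\tau$ is the control, and $\tau^\ast$ is a piecewise continuous external torque. Three standard properties are used.

\emph{Property 1 (\cite{Spong}):} $M=M^T$ is bounded and uniformly positive definite, and $\dot M=C+C^T$.

\emph{Property 2 (\cite{Spong}):} $M$, $C$ and $g$ are linear in a vector $\vartheta$ of at most $10n$ inertial parameters.

\emph{Property 3 (\cite{Walker}):} One sequence of $O(n^2)$ additions and multiplications computes $M$ from $\cos q_j$, $\sin q_j$, $\vartheta$ and the geometric constants of the arm.

A \emph{controller} is a system of any finite order
\begin{equation}\label{ctrl}
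\dot\zeta=F_1(t,q,\dot q,\zeta),\qquad \tau=F_2(t,q,\dot q,\zeta)
\end{equation}
with $F_1$ and $F_2$ continuous. This class contains the controllers of \cite{Wang}. It excludes force sensing, acceleration sensing and discontinuous sliding modes. Desired trajectories are twice continuously differentiable, and $\Delta q=q-q_d$.

We write $A>B$ if $A-B$ is positive definite. For a scalar function $x(q)$, we denote the matrix $\nabla x\nabla x^T$ by $dx^2$, so that $\sum_j dq_j^2=I$. All constants in size bounds $O(\cdot)$ are absolute.

\section{Limitation of Feedback with Arbitrary Order}

Consider the weak requirement that the tracking error be some smooth, possibly nonlinear, function of the state of a linear system of any finite order,
\begin{equation}\label{wiener}
\dot\xi=A\xi+B\tau^\ast,\qquad \Delta q=\chi(\xi).
\end{equation}

\emph{Theorem 1:} Suppose that each $\xi(0)$ in a nonempty open set corresponds to an initial state of (\ref{arm}), (\ref{ctrl}) from which (\ref{wiener}) holds for every constant $\tau^\ast$ and small $t\ge0$. Then the directions of the joint axes are coplanar in every configuration. In particular, the end-effector cannot have three rotational freedoms.

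\emph{Proof:} The values $\dot q(0)$ and $\tau(0)$ do not depend on $\tau^\ast$. Differentiating (\ref{wiener}) once gives $\chi_\xi B=0$ on the open set, and hence $\chi_{\xi\xi}(B\tau^\ast,\cdot)=0$. Differentiating again and comparing with (\ref{arm}) gives $\chi_\xi AB=M^{-1}(q_d(0)+\chi)$. Thus $v\mapsto q_d(0)+\chi(\xi(0)+ABv)$ is a local diffeomorphism whose inverse has Jacobian $M$. It follows that $\partial_iM_{1j}=\partial_jM_{1i}$ on an open set, and everywhere by analyticity.

Let $\omega_i$ be the unit direction of axis $i$, and let $r$ be the position of a particle of the arm relative to a point of the first axis. Then $M_{1j}=\int(\omega_1\times r)\cdot\partial_jr\,dm$. For $1<i<j$,
\begin{equation}\label{curl}
\partial_iM_{1j}-\partial_jM_{1i}=2\omega_1\cdot\int\partial_ir\times\partial_jr\,dm ,
\end{equation}
and only links $j,\dots,n$ contribute. Let $\varrho$ be the perpendicular from axis $j$ to the particle. Then $\partial_jr=\omega_j\times\varrho$, and $\partial_ir-\omega_i\times\varrho$ is independent of $q_j$. Over one turn of $q_j$, the mean of $\varrho$ is zero, and the mean of
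\[
(\omega_i\times\varrho)\times(\omega_j\times\varrho)=[(\omega_i\times\omega_j)\cdot\varrho]\,\varrho
\]
is $\frac12|\varrho|^2\omega_i\times\omega_j$. The mean of (\ref{curl}) is therefore $M_{jj}\det[\omega_1,\omega_i,\omega_j]$. Since $M_{jj}>0$, all these determinants vanish. \hfill$\blacksquare$

\section{Inertia Synthesis with Passive Mechanisms}

\subsection{Networks and Programs}

A \emph{workspace} is a nonempty closed set $\Omega\subset R^n$ such that, for each $j$, either $q_j$ is bounded on $\Omega$ or $\Omega$ is invariant under shifts of $q_j$ by $2\pi$. Compact sets and $R^n$ are examples. Identities between functions are understood on a neighborhood of $\Omega$.

A \emph{network} consists of $N$ bodies, each a balanced rotor on a fixed axis or a slider on a fixed horizontal rail. Their displacements are $x_1,\dots,x_N$, and the first $n$ are the input shafts $q_1,\dots,q_n$. The bodies are joined by $N-n$ ideal constraints of the forms
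\begin{equation}\label{elements}
x_k=ax_i+bx_j+c\qquad\text{or}\qquad x_k=\sin x_i ,
\end{equation}
where $a,b,c$ are real constants. The first form is a linear transmission (pulleys, a rack or a differential), and the second is a Scotch yoke.

We require an analytic solution $x(q)$ near $\Omega$ along which the Jacobian of the constraints with respect to $x_{n+1},\dots,x_N$ is nonsingular. The network thus has no extra degree of freedom and no dead center over $\Omega$. We identify each body with its function $x_k(q)$. If the bodies have masses or moments of inertia $m_k>0$, the inertia matrix seen at the inputs is
\begin{equation}\label{netinertia}
\sum_{k=1}^N m_k\,dx_k^2 .
\end{equation}

A \emph{program} of length $S$ is a list of $S$ functions of $q$, called its values. Each value is a constant, a function $\sin(kq_j+c)$ with integer $k$, a coordinate that is bounded on $\Omega$, or the result of one operation on earlier values. The operations are a linear combination of two values, a product, a reciprocal, a square root, a sine and an arcsine. Each operation must be analytic at its argument for all $q\in\Omega$. By periodicity and compactness, the values are bounded on $\Omega$, and strict inequalities between them hold uniformly. By the chain rule, their first partial derivatives are values of a program of length $O(nS)$.

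\subsection{Balancing of Networks}

For a given network and symmetric matrix functions $A$ and $B$, write
\begin{equation}\label{order}
A\preceq B\quad\text{if}\quad B-A=\sum_k c_k\,dx_k^2\quad\text{with constants }c_k\ge0 .
\end{equation}
This is an exact identity, and is much stronger than a matrix inequality. The relation is transitive and additive, and it persists when bodies are added.

A body $x$ is \emph{dominated} by bodies $u_1,\dots,u_m$ if $dx^2\preceq c\sum_i du_i^2$ for some $c>0$. Domination is transitive. A network is \emph{balanced} if every body is dominated by the input shafts. These notions are modeled on the bounded elements of a quadratic module in real algebra \cite{Marshall}. We add bodies by two rules.

\emph{Rule A (twins):} Together with $ax_i+bx_j+c$, add $ax_i-bx_j$. Together with $\sin x_i$, add $x_i+\pi/2$ and $\cos x_i$. The identities
\begin{align*}
d(ax_i+bx_j+c)^2+d(ax_i-bx_j)^2&=2a^2dx_i^2+2b^2dx_j^2,\\
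d(\sin x_i)^2+d(\cos x_i)^2&=dx_i^2
\end{align*}
show that the new bodies are dominated by those that drive them.

By a trigonometric polynomial in $u_1,\dots,u_m$ we mean a linear combination of sines of affine functions of these bodies. This class is closed under products. If $m$ and the number of terms are bounded, Rule A builds such a polynomial with $O(1)$ new bodies, all dominated by $u_1,\dots,u_m$.

\emph{Rule B (twist):} Given bodies $h$ and $x$ and a number $\lambda>0$, add $h\cos\lambda x$ and $h\sin\lambda x$. The identity
\[
d(h\cos\lambda x)^2+d(h\sin\lambda x)^2=dh^2+\lambda^2h^2dx^2 ,
\]
which underlies Nash's twist \cite{Nash54}, then gives
\begin{equation}\label{twist}
-h^2dx^2\preceq\lambda^{-2}dh^2 .
\end{equation}
If $h$ is a trigonometric polynomial, so are the two new bodies, and Rule A builds them.

General products require a yoke driven from its slider, which produces an arcsine. The next lemma balances this element without using any further arcsine that would need balancing in turn.

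\emph{Lemma 1:} Let $x$ be a body and let $\mu>0$ satisfy $1-x^2>\mu^2$ on $\Omega$. One can add $O(1)$ bodies, all dominated by $x$, which include $\alpha=\arcsin x$ and $\beta=\arctan(\sqrt{1-x^2}/\mu)$.

\emph{Proof:} Add three rotors $\alpha,\beta,\gamma$, write $w=\cos\alpha$ and $\rho=-\cos2\beta$, and impose
\begin{equation}\label{loops}
\sin\alpha=x,\qquad \mu\sin\beta=w\cos\beta,\qquad 2\sin^2\gamma=\rho^3 .
\end{equation}
In each equation, the two sides are built by Rule A and tied by one linear constraint. Take the solution with $\alpha$ and $\beta$ as stated. Then $w>\mu$ and $\rho=(w^2-\mu^2)/(w^2+\mu^2)\in(0,1)$, so we may take $\gamma\in(0,\pi/4)$. The Jacobian of (\ref{loops}) in $(\alpha,\beta,\gamma)$ is triangular, with positive diagonal entries $w$, $\mu\cos\beta+w\sin\beta$ and $2\sin2\gamma$. The result is therefore a network. Every trigonometric polynomial that occurs below is added by Rule A, and $c$ denotes various positive constants.

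Since $4\cos^32\beta=3\cos2\beta+\cos6\beta$, the last equation of (\ref{loops}) is equivalent to
\begin{equation}\label{key}
4\sin^2\gamma+3\cos^2\beta+\cos^23\beta=2 .
\end{equation}

First, differentiating $\beta=\arctan(w/\mu)$ gives $(\mu^2+w^2)^2d\beta^2=\mu^2dw^2$. Two applications of Rule B with $\lambda=1$ yield
\begin{align}
\mu^4d\beta^2&=\mu^2dw^2-2\mu^2w^2d\beta^2-w^4d\beta^2\nonumber\\
&\preceq3\mu^2dw^2+d(w^2)^2\preceq c\,d\alpha^2 .\label{beta}
\end{align}

Second, differentiating $\sin\gamma=\rho^{3/2}/\sqrt2$ gives $\cos^2\gamma\,d\gamma^2=\frac98\rho\,d\rho^2$. We have $\rho=1-2\cos^2\beta$, and (\ref{key}) gives $\cos^2\gamma=\frac12+\frac34\cos^2\beta+\frac14\cos^23\beta$. Three applications of Rule B with $\lambda=1$ yield
\begin{align}
\tfrac12d\gamma^2&=\tfrac98d\rho^2-\tfrac94\cos^2\beta\,d\rho^2-\tfrac34\cos^2\beta\,d\gamma^2-\tfrac14\cos^23\beta\,d\gamma^2\nonumber\\
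&\preceq\tfrac98d\rho^2+3\,d(\cos\beta)^2+\tfrac14d(\cos3\beta)^2\preceq c\,d\beta^2 .\label{gamma}
\end{align}
Thus $\beta$ and $\gamma$ are dominated by $\alpha$.

Third, (\ref{loops}) gives $w^2=w^2\sin^2\beta+\mu^2\sin^2\beta$, and (\ref{key}) gives $3\sin^2\beta=1+4\sin^2\gamma+\cos^23\beta$. Hence $w^2=\mu^2/3+h_1^2+h_2^2+h_3^2$, where
\[
h_1=w\sin\beta,\qquad h_2=\tfrac{2\mu}{\sqrt3}\sin\gamma,\qquad h_3=\tfrac{\mu}{\sqrt3}\cos3\beta .
\]
By (\ref{beta}) and (\ref{gamma}), $\sum_i dh_i^2\preceq c_0\,d\alpha^2$ for some $c_0>0$. Choose $\lambda$ with $c_0\lambda^{-2}=\mu^2/6$. Since $dx^2=w^2d\alpha^2$, Rule B yields
\[
\tfrac{\mu^2}3d\alpha^2=dx^2-\sum_i h_i^2d\alpha^2\preceq dx^2+\lambda^{-2}\sum_i dh_i^2\preceq dx^2+\tfrac{\mu^2}6d\alpha^2 .
\]
The relation (\ref{order}) depends only on the difference of its two sides. Therefore $\frac{\mu^2}{6}d\alpha^2\preceq dx^2$.

All the other new bodies come from Rule A, so they are dominated by $\alpha,\beta,\gamma$ and hence by $x$. Their number does not depend on $\mu$. \hfill$\blacksquare$

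\emph{Remark 1:} The last equation of (\ref{loops}) has no real solution for $|w|<\mu$. It ends the motion, outside the workspace, before the first yoke reaches its dead center. The cube keeps the velocity ratios finite at that end.

\emph{Lemma 2:} Given a program of length $S$, any balanced network can be extended by $O(S)$ bodies to a balanced network that contains all its values.

\emph{Proof:} Rule A handles the initial values, linear combinations and sines. Lemma 1 handles arcsines. For a product of two bounded bodies, scale them so that $|x|,|x'|\le1/2$, form their arcsines $\alpha,\alpha'$, and use
\[
2xx'=\cos(\alpha-\alpha')-\cos(\alpha+\alpha').
\]
For a square root or a reciprocal, scale the argument so that $0<v<1$. Then
\[
\sqrt v=\sin\big(\tfrac12\arcsin(2v-1)+\tfrac\pi4\big).
\]
For the reciprocal, choose $2\mu^2<\min_\Omega v$ and apply Lemma 1 to $x=\sqrt{1+\mu^2-v}$. This gives $\cos^2\beta=\mu^2/v$. An argument that is not positive is handled by $1/v=v\cdot(1/v^2)$. Each operation adds $O(1)$ bodies dominated by earlier ones. \hfill$\blacksquare$

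\subsection{Decomposition of the Inertia Matrix}

We next write an inertia matrix as a sum of terms $a^2d\psi^2$. The classical decomposition \cite{Nash54} uses a partition of unity on small patches, and the number of patches depends on the matrix. We obtain a short formula instead from $n+1$ shifted sawtooth coordinate systems. Shifted grids are a standard device in approximation theory; see, e.g., their use with sines and arcsines in \cite{Yarotsky}.

\emph{Lemma 3:} Let $G(q)$ be symmetric and positive definite on $\Omega$, with entries given by a program of length $S$. There are $\epsilon>0$ and $O(n^2)$ pairs of functions such that
\begin{equation}\label{decomp}
G=\epsilon I+\sum_\nu a_\nu^2\,d\psi_\nu^2 .
\end{equation}
The $a_\nu$ are values of one program of length $O(nS+n^4)$. Each $\psi_\nu$ is a value of that program or has the form $q_i$ or $q_i\pm q_j$. Length $O(S+n^2)$ suffices if
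\begin{equation}\label{dd}
\min_\Omega G_{ii}>\sum_{j\ne i}\max_\Omega|G_{ij}|,\qquad i=1,\dots,n .
\end{equation}

\emph{Proof:} For a symmetric matrix $A$ and constants $c_{ij}=c_{ji}$,
\begin{equation}\label{pairs}
A=\sum_{i<j}\sum_\pm\tfrac12(c_{ij}\pm A_{ij})\,d(q_i\pm q_j)^2+\sum_i\Big(A_{ii}-\sum_{j\ne i}c_{ij}\Big)dq_i^2 .
\end{equation}
Under (\ref{dd}), take $A=G-\epsilon I$ with $\epsilon$ small and $c_{ij}$ slightly larger than $\max_\Omega|G_{ij}|$. All coefficients in (\ref{pairs}) are then positive, and their square roots give (\ref{decomp}).

In general, choose $\epsilon$ with $G>2\epsilon I$ on $\Omega$. Let $H^TH=G-2\epsilon I$ be the Cholesky factorization, which takes $O(n^3)$ operations. For $0<r<1$, define
\[
P(t)=\frac{1-r^2}{1-2r\cos t+r^2},\qquad
\varphi(t)=-2\arcsin\frac{r\sin t}{\sqrt{1-2r\cos t+r^2}} .
\]
Since $\varphi(t)=2\arg(1-re^{\mathrm it})$, we have $|\varphi|<\pi$ and $\varphi'=1-P$. For a positive integer $\kappa$ and $l=0,\dots,n$, set
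\[
t_{lj}=\kappa q_j+\frac{2\pi l}{n+1},\qquad Q_l=\sum_{j=1}^nP(t_{lj})^2,\qquad
a_l=\Big(\frac{Q_l^{-1}}{\sum_{i=0}^nQ_i^{-1}}\Big)^{1/2}.
\]

For each $j$, at most one $l$ puts $t_{lj}$ at distance less than $\pi/(n+1)$ from the multiples of $2\pi$. At every $q$, some $l$ therefore does so for no $j$. Since $P$ is even and decreasing on $[0,\pi]$,
\begin{equation}\label{small}
\sum_la_l^2=1,\qquad \sum_la_l^2Q_l\le(n+1)\min_lQ_l\le n(n+1)P\Big(\frac\pi{n+1}\Big)^2=:\delta_r ,
\end{equation}
and $\delta_r\to0$ as $r\to1$.

Define $\psi_{li}=\kappa^{-1}\sum_jH_{ij}(q)\varphi(t_{lj})$. The Jacobian $\Psi_l$ of $(\psi_{l1},\dots,\psi_{ln})$ has entries
\begin{equation}\label{jac}
(\Psi_l)_{im}=H_{im}[1-P(t_{lm})]+\kappa^{-1}\sum_j(\partial_mH_{ij})\varphi(t_{lj}).
\end{equation}
Thus $\|\Psi_l-H\|\le\|H\|Q_l^{1/2}+c/\kappa$ on $\Omega$, with $c$ independent of $r$ and $\kappa$. By (\ref{small}),
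\[
E:=\sum_la_l^2\|\Psi_l-H\|^2\le2\|H\|^2\delta_r+2c^2/\kappa^2 .
\]
By the Cauchy--Schwarz inequality, $Z=H^TH-\sum_la_l^2\Psi_l^T\Psi_l$ satisfies $\|Z\|\le2\|H\|\sqrt E+E$. Fix $r$ and $\kappa$ so that $\|Z\|<\epsilon/n$ on $\Omega$. We have the exact identity
\[
G=\epsilon I+\sum_{l,i}a_l^2\,d\psi_{li}^2+(\epsilon I+Z).
\]
Apply (\ref{pairs}) to $A=\epsilon I+Z$ with $c_{ij}=\epsilon/n$. The coefficients $\frac12(\epsilon/n\pm Z_{ij})$ and $\epsilon/n+Z_{ii}$ are positive, and (\ref{decomp}) follows.

Computing $H$ and its derivatives takes $O(n(S+n^3))$ operations. The entries (\ref{jac}), the matrix $Z$ and the remaining functions take $O(n^4)$. \hfill$\blacksquare$

\subsection{Exact Synthesis}

\emph{Theorem 2:} Let $G(q)$ be symmetric and positive definite on a workspace $\Omega\subset R^n$, with entries given by a program of length $S$. There is a network with $N=O(nS+n^4)$ bodies and masses $m_k>0$ such that
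\[
\sum_{k=1}^Nm_k\,dx_k^2=G
\]
on a neighborhood of $\Omega$. The wiring depends only on $n$ and the sequence of operations in the program; the numerical data affect only the constants in (\ref{elements}) and the masses. Under (\ref{dd}), $N=O(S+n^2)$ suffices.

\emph{Proof:} Start from the input shafts, which form a balanced network. By Lemmas 2 and 3 and Rule A, extend it to a balanced network of the stated size that contains all the $a_\nu$ and $\psi_\nu$. Then $\sum_\nu da_\nu^2\preceq c_1I$ for some $c_1>0$. Choose $\lambda$ with $c_1\lambda^{-2}\le\epsilon/2$.

Add $a_\nu\cos\lambda\psi_\nu$ and $a_\nu\sin\lambda\psi_\nu$, using Rule A and the product construction of Lemma 2. This takes $O(n^2)$ bodies and keeps the network balanced. By (\ref{decomp}) and (\ref{twist}),
\[
\epsilon I-G=-\sum_\nu a_\nu^2d\psi_\nu^2\preceq\lambda^{-2}\sum_\nu da_\nu^2\preceq\tfrac\epsilon2I ,
\]
so $\frac\epsilon2I\preceq G$. Since the final network is balanced, $\sum_{k=1}^Ndx_k^2\preceq c_2I$ for some $c_2>0$. Hence
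\[
\frac{\epsilon}{2c_2}\sum_{k=1}^Ndx_k^2\preceq G .
\]
By (\ref{order}), this is the required identity, with every $m_k\ge\epsilon/(2c_2)$. The choices of $\epsilon,r,\kappa,\lambda,\mu$ and of the scale factors do not alter the wiring. \hfill$\blacksquare$

\emph{Corollary 1:} Suppose that the same program also gives a symmetric matrix $D(q)>0$ on $\Omega$ and a scalar $U(q)$. A network with $O(nS+n^4)$ bodies, positive mass and positive linear damping at every body, and one linear spring has inertia $G$, damping matrix $D$, and potential energy $U$ up to a constant.

\emph{Proof:} Perform the construction for $G$ and then for $D$ in the same network. Add the body $\sqrt{2(U+c)}$, with $c$ large, and attach a unit spring to it. The final network is balanced, so the last step of the preceding proof supplies both the masses and the damping coefficients. \hfill$\blacksquare$

\emph{Remark 2:} The positivity of every $m_k$ also accounts for parts inside the constraints. The sliding block of a yoke adds a constant to the inertia of its crank. The planet wheels of a differential add a constant quadratic form in $(\dot x_i,\dot x_j)$. When $ab\ne0$ in (\ref{elements}), this form is a linear combination of $\dot x_i^2$, $\dot x_j^2$ and $\dot x_k^2$. If such parts are light enough, small changes of the $m_k$ absorb them exactly.

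\section{Exact Linear Dynamics with Inertia Completion}

We couple a network on the base to the joints, as in a base-driven arm. The coupling is taken as ideal; if its inertia is modeled, it becomes part of $M$ and affects only the length of the program. Let $y\in R^n$ be either $q$ or a list of Cartesian coordinates of points fixed on the links. Assume that $J=\partial y/\partial q$ is nonsingular on $\Omega$, and write $\tau^\ast=J^Tf$ and $\Delta y=y-y_d$.

Let $T(p)$ be a proper real rational $n\times n$ matrix. The closed loop \emph{has the linear dynamics $T$ on $\Omega$} if, from every initial state with $q(0)\in\Omega$ and for every $f$,
\begin{equation}\label{linear}
\Delta y=\Delta y^0+T(p)f
\end{equation}
as long as $q$ stays in a fixed neighborhood of $\Omega$. Here $T(p)f$ is the zero-state response, and $\Delta y^0$ does not depend on $f$. For $y=q$ and $\Omega=R^n$, this places no restriction on time, speed or force.

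\emph{Theorem 3:} For an arm with known parameters, some network and controller (\ref{ctrl}) give the linear dynamics $T$ on $\Omega$ if and only if
\begin{equation}\label{iff}
T(p)=\Lambda^{-1}p^{-2}+O(p^{-3})\ \text{ as }p\to\infty,\qquad \Lambda=\Lambda^T>J^{-T}MJ^{-1}\ \text{ on }\Omega
\end{equation}
for a constant matrix $\Lambda$. In that case $O(n^4)$ bodies suffice, and $O(n^2)$ suffice if $y=q$ and $\Lambda-M$ satisfies (\ref{dd}). For almost every $\Lambda$ satisfying (\ref{iff}), at least $n(n+1)/6$ bodies are necessary.

\emph{Proof:} Let a network have inertia $G$. Then $G>0$, since the input shafts have positive inertia. Compare the motions from one initial state under a constant $f$ and under $f=0$. The torque $\tau(0)$ is the same in both, so their outputs differ by
\[
\tfrac12t^2J(M+G)^{-1}J^Tf+o(t^2),
\]
with the matrices evaluated at $q(0)$. By (\ref{linear}), this is the step response of $T$. Hence $T$ has the stated expansion, with $J^T\Lambda J=M+G$ at every point of $\Omega$. This proves necessity.

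Conversely, assume (\ref{iff}). The matrix $G=J^T\Lambda J-M$ is positive definite on $\Omega$. By Property 3 and the forward kinematics, it is given by a program of length $O(n^3)$, or $O(n^2)$ if $y=q$. Attach the network of Theorem 2. The total kinetic energy is $\frac12\dot y^T\Lambda\dot y$, so Lagrange's equations are
\begin{equation}\label{completed}
J^T\Lambda\ddot y+g=\tau+J^Tf .
\end{equation}
By (\ref{iff}), $T^{-1}(p)=\Lambda p^2+K_1p+K_0(p)$ with $K_1$ constant and $K_0$ proper. The controller
\[
\tau=g+J^T[\Lambda\ddot y_d-K_1\Delta\dot y-K_0(p)\Delta y]
\]
has the form (\ref{ctrl}) and gives (\ref{linear}).

For the lower bound, fix $q^0\in\Omega$. There are finitely many wirings with $N$ bodies. For each of them, the value of (\ref{netinertia}) at $q^0$ is a rational function of $N$ masses and at most $2N$ coefficients of the linearized constraints. If $3N<n(n+1)/2$, these values form a null set of symmetric matrices. The corresponding matrices $\Lambda$ then form a null set as well. \hfill$\blacksquare$

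\emph{Remark 3:} Any hardware driven by the joints adds nonnegative kinetic energy. Cams or counterweights therefore cannot lower the inertia threshold in (\ref{iff}). The two elements (\ref{elements}) attain every inertia strictly above it, with a number of bodies that does not grow as the threshold is approached. For example, on a nonsingular workspace, the tip of a three-joint arm can be made to move exactly as a free particle of any mass greater than $\max_\Omega\lambda_{\max}(J^{-T}MJ^{-1})$.

\emph{Remark 4:} On a compact workspace, a mass--spring--damper target needs no motor. Let $D_0$ and $K$ be constant, symmetric and positive definite, and let $U_g$ be the gravitational energy of the arm. Corollary 1 with $G=J^T\Lambda J-M>0$, $D=J^TD_0J$ and $U=\frac12(y-y_0)^TK(y-y_0)-U_g$ gives $\Lambda\ddot y+D_0\dot y+K(y-y_0)=f$ with $\tau=0$.

\section{Adaptive Control with Inertia Completion}

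Suppose now that the geometry is known and that $\vartheta$ is an unknown point of a known compact convex set $\Theta$. We display the linear dependence on the parameters as $M(q,\vartheta)$, and similarly for $C$ and $g$. Choose a constant symmetric $\Lambda$ with $\Lambda>M(q,\sigma)$ for all $q\in R^n$ and $\sigma\in\Theta$.

We introduce motor-driven tuning shafts with positions $\sigma$. Apply Theorem 2 with inputs $(q,\sigma)$, workspace $R^n\times\Theta$, and inertia
\[
\mathrm{diag}[\Lambda-M(q,\sigma),\,I].
\]
This gives one network with $O(n^4)$ bodies and fixed masses. With $\mathcal M=\Lambda+M(q,\vartheta-\sigma)$ and $\mathcal C=C(q,\dot q,\vartheta-\sigma)$, Lagrange's equations are
\begin{equation}\label{plant}
\begin{cases}
\mathcal M\ddot q+\mathcal C\dot q-M(q,\dot\sigma)\dot q+g(q,\vartheta)=\tau+\tau^\ast\\
\ddot\sigma+\frac12\nabla_\sigma[\dot q^TM(q,\sigma)\dot q]=u ,
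\end{cases}
\end{equation}
where $u$ is the torque on the tuning shafts. The second equation contains neither $\vartheta$ nor $\tau^\ast$.

We adapt the design of \cite{Slotine}, using a continuous projection of the type in \cite{Bakker}. Let $k_0$ and $\Gamma$ be positive numbers, let $K=K^T>0$, and define
\[
z=\dot q_d-k_0\Delta q,\qquad s=\dot q-z,\qquad Y\vartheta=M(q,\vartheta)\dot z+C(q,\dot q,\vartheta)z+g(q,\vartheta).
\]
The torques are
\begin{equation}\label{law}
\begin{cases}
\tau=-Ks+[\Lambda+M(q,\hat\vartheta-\sigma)]\dot z+C(q,\dot q,\hat\vartheta-\sigma)z-M(q,\dot\sigma)(z+\frac12s)+g(q,\hat\vartheta)\\
u=\frac12\nabla_\sigma[\dot q^TM(q,\sigma)\dot q]-2\dot\sigma-\sigma+\hat\vartheta .
\end{cases}
\end{equation}
With $\Pi$ the Euclidean projection onto $\Theta$, the estimate is generated by
\begin{equation}\label{adapt}
\hat\vartheta=\Pi(\bar\vartheta),\qquad \dot{\bar\vartheta}=-\Gamma Y^Ts-(\bar\vartheta-\hat\vartheta).
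\end{equation}
Writing $\Delta\vartheta=\hat\vartheta-\vartheta$, we obtain the closed loop
\begin{equation}\label{cl}
\begin{cases}
\Delta\dot q=-k_0\Delta q+s\\
\mathcal M\dot s+\mathcal Cs-\frac12M(q,\dot\sigma)s+Ks=Y\Delta\vartheta+\tau^\ast\\
\ddot\sigma+2\dot\sigma+\sigma=\hat\vartheta .
\end{cases}
\end{equation}

\emph{Theorem 4:} Let $q_d,\dot q_d,\ddot q_d$ be bounded, and let $\sigma(0)\in\Theta$ and $\dot\sigma(0)=0$. For all other initial conditions and every bounded $\tau^\ast$, the controller (\ref{law}), (\ref{adapt}) keeps $\sigma$ in $\Theta$, and the states and torques are bounded. If $\tau^\ast=0$, then $\Delta q$ and $\Delta\dot q$ tend to zero. If the estimate is held at $\vartheta$ and the shafts are at rest at $\sigma=\vartheta$, then for every $\tau^\ast$,
\begin{equation}\label{ce}
\Lambda\Delta\ddot q+(K+k_0\Lambda)\Delta\dot q+k_0K\Delta q=\tau^\ast .
\end{equation}

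\emph{Proof:} The last equation of (\ref{cl}) gives
\[
\sigma(t)=(1+t)e^{-t}\sigma(0)+\int_0^tt'e^{-t'}\hat\vartheta(t-t')\,dt' ,
\]
which is a convex combination of points of $\Theta$. Hence $\sigma\in\Theta$, and $\dot\sigma$ is bounded. The matrix $\mathcal M$ is bounded and satisfies $\mathcal M>M(q,\vartheta)$.

Convexity gives $b:=(\bar\vartheta-\hat\vartheta)^T\Delta\vartheta\ge0$. The function
\[
\tfrac12|\Delta\vartheta|^2+b=\tfrac12|\bar\vartheta-\vartheta|^2-\tfrac12|\bar\vartheta-\Pi(\bar\vartheta)|^2
\]
is continuously differentiable in $\bar\vartheta$, with gradient $\Delta\vartheta$. Set $V=\frac12s^T\mathcal Ms+\Gamma^{-1}(\frac12|\Delta\vartheta|^2+b)$. Since $\dot{\mathcal M}=\mathcal C+\mathcal C^T-M(q,\dot\sigma)$,
\[
\dot V=-s^TKs-\Gamma^{-1}b+s^T\tau^\ast .
\]
As $\Delta\vartheta$ is bounded, $\dot V\le-c_1V+c_2(1+|\tau^\ast|^2)$ with positive constants $c_1,c_2$. Thus $s$ is bounded. So, in turn, are $\Delta q$, $\dot q$, $Y$, $\bar\vartheta$, $\dot s$ and the torques, and the solution exists for all time.

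If $\tau^\ast=0$, then $s\in\mathcal L_2$. Barbalat's lemma gives $s\to0$, and the first equation of (\ref{cl}) gives the convergence of the tracking errors. Finally, if $\hat\vartheta=\sigma=\vartheta$ and $\dot\sigma=0$, the shafts remain at rest for every $\tau^\ast$. Then $\mathcal M=\Lambda$ and $\mathcal C=0$, and (\ref{cl}) reduces to (\ref{ce}). \hfill$\blacksquare$

\emph{Remark 5:} Equation (\ref{ce}) holds in the same certainty-equivalence sense as the linear approximations in \cite{Wang}, and has no remainder. Exact linearity cannot be guaranteed before $\vartheta$ is identified, since one setting of the network cannot make two inertia matrices constant if their difference varies with $q$. If a free-motion experiment is sufficiently exciting, the parameters can be computed in finite time \cite{Adetola}. The shafts can then be moved to them along a segment in $\Theta$, and (\ref{ce}) holds from that time on with the estimate frozen.

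\section{An Example and the Cost of Implementation}

The general construction has large constants, but particular arms admit much smaller networks. Consider a wrist with three concurrent axes, consecutive axes being orthogonal. If the links have isotropic inertia and their centers of mass are at the common point, then
\[
M(q)=\begin{bmatrix}c_1&0&c_3\cos q_2\\0&c_2&0\\c_3\cos q_2&0&c_3\end{bmatrix},\qquad c_1>c_2>c_3>0 .
\]
By Theorem 1, no controller (\ref{ctrl}) makes this wrist linear.

Take four sliders of mass $c_3/\lambda^2$ whose displacements are the real and imaginary parts of
\[
\cos(q_2/2)\,e^{\mathrm i\lambda(q_1-q_3)},\qquad \sin(q_2/2)\,e^{\mathrm i\lambda(q_1+q_3)} .
\]
Each is a linear combination of two yoke outputs. Their kinetic energy is
\[
\tfrac12c_3\big[\dot q_1^2+\dot q_3^2-2\cos q_2\,\dot q_1\dot q_3+\dot q_2^2/(4\lambda^2)\big].
\]
The total inertia is therefore $\mathrm{diag}[c_1+c_3,\ c_2+c_3/(4\lambda^2),\ 2c_3]$. Rule A builds these sliders in a balanced network, so adding an arbitrarily small multiple of $I$ to the target gives every body a positive mass.

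The number of bodies stays fixed as $\lambda\to\infty$, while the internal accelerations grow. This growth is unavoidable. Let any network complete the wrist to a constant $\Lambda$, and put $G=\Lambda-M$. Differentiating (\ref{netinertia}) gives
\[
2\sum_km_k(\partial_1\partial_3x_k)(\partial_2x_k)=\partial_1G_{23}+\partial_3G_{12}-\partial_2G_{13}=-c_3\sin q_2 .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_km_k(\partial_1\partial_3x_k)^2\ge\frac{c_3^2\sin^2q_2}{4(\Lambda_{22}-c_2)} .
\]
The four sliders attain equality at $q_2=\pi/2$. Thus elasticity, backlash and dry friction, which our model omits, will limit how closely a physical device can approach the threshold.

\section{Conclusion}

We have determined which linear dynamics a known rigid revolute arm can have with respect to an unmeasured force, when continuous feedback is combined with an ideal passive mechanism. On a nonsingular workspace, the only conditions are relative degree two and a symmetric high-frequency inertia above that of the arm. The result rests on an exact synthesis of nonlinear inertia matrices with polynomially many bodies, all of positive mass. It extends to uncertain arms in the sense of certainty equivalence. It remains open whether $O(n^2)$ bodies suffice for every admissible target, and how much of the linearity survives elasticity in the transmissions.

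\begin{thebibliography}{99}

\bibitem{Adetola} V.~Adetola and M.~Guay. Finite-time parameter estimation in adaptive control of nonlinear systems. \emph{IEEE Transactions on Automatic Control}, 53(3):807--811, 2008.

\bibitem{Arakelian} V.~Arakelian, editor. \emph{Dynamic Decoupling of Robot Manipulators}. Springer, Cham, 2018.

\bibitem{Bakker} R.~Bakker and A.~M. Annaswamy. Stability and robustness properties of a simple adaptive controller. \emph{IEEE Transactions on Automatic Control}, 41(9):1352--1358, 1996.

\bibitem{Bedrossian} N.~S. Bedrossian and M.~W. Spong. Feedback linearization of robot manipulators and Riemannian curvature. \emph{Journal of Robotic Systems}, 12(8):541--552, 1995.

\bibitem{Craig} J.~J. Craig, P.~Hsu, and S.~S. Sastry. Adaptive control of mechanical manipulators. \emph{The International Journal of Robotics Research}, 6(2):16--28, 1987.

\bibitem{Cruz} H.~J. Cruz Neto, V.~Shime, and T.~Boaventura. Impedance control via generalized output regulation. \emph{arXiv preprint arXiv:2608.00756}, 2026.

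\bibitem{Hogan} N.~Hogan. Impedance control: An approach to manipulation, Parts I--III. \emph{Journal of Dynamic Systems, Measurement, and Control}, 107(1):1--24, 1985.

\bibitem{Kapovich} M.~Kapovich and J.~J. Millson. Universality theorems for configuration spaces of planar linkages. \emph{Topology}, 41(6):1051--1107, 2002.

\bibitem{Kempe} A.~B. Kempe. On a general method of describing plane curves of the $n$th degree by linkwork. \emph{Proceedings of the London Mathematical Society}, 7:213--216, 1876.

\bibitem{Khatib} O.~Khatib. A unified approach for motion and force control of robot manipulators: The operational space formulation. \emph{IEEE Journal of Robotics and Automation}, 3(1):43--53, 1987.

\bibitem{Koditschek} D.~E. Koditschek. Robot kinematics and coordinate transformations. In \emph{Proceedings of the IEEE Conference on Decision and Control}, 1985.

\bibitem{Kourganoff} M.~Kourganoff. Anosov geodesic flows, billiards and linkages. \emph{Communications in Mathematical Physics}, 344:831--856, 2016. arXiv:1503.04305.

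\bibitem{Marshall} M.~Marshall. \emph{Positive Polynomials and Sums of Squares}. American Mathematical Society, Providence, RI, 2008.

\bibitem{Middleton} R.~H. Middleton and G.~C. Goodwin. Adaptive computed torque control for rigid link manipulators. \emph{Systems \& Control Letters}, 10(1):9--16, 1988.

\bibitem{Nash54} J.~Nash. $C^1$ isometric imbeddings. \emph{Annals of Mathematics}, 60(3):383--396, 1954.

\bibitem{Nash56} J.~Nash. The imbedding problem for Riemannian manifolds. \emph{Annals of Mathematics}, 63(1):20--63, 1956.

\bibitem{Slotine} J.-J.~E. Slotine and W.~Li. On the adaptive control of robot manipulators. \emph{The International Journal of Robotics Research}, 6(3):49--59, 1987.

\bibitem{Smith} M.~C. Smith. Synthesis of mechanical networks: The inerter. \emph{IEEE Transactions on Automatic Control}, 47(10):1648--1662, 2002.

\bibitem{Spong} M.~W. Spong, S.~Hutchinson, and M.~Vidyasagar. \emph{Robot Modeling and Control}. Wiley, Hoboken, NJ, 2006.

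\bibitem{Walker} M.~W. Walker and D.~E. Orin. Efficient dynamic computer simulation of robotic mechanisms. \emph{Journal of Dynamic Systems, Measurement, and Control}, 104(3):205--211, 1982.

\bibitem{Wang} H.~Wang. A differential-cascaded approach for adaptive control of robot manipulators. \emph{arXiv preprint arXiv:2104.03853}, 2021.

\bibitem{Yang} D.~C.~H. Yang and S.~W. Tzeng. Simplification and linearization of manipulator dynamics by the design of inertia distribution. \emph{The International Journal of Robotics Research}, 5(3):120--128, 1986.

\bibitem{Yarotsky} D.~Yarotsky. Elementary superexpressive activations. In \emph{Proceedings of the International Conference on Machine Learning}, 2021.

\bibitem{Youcef} K.~Youcef-Toumi and H.~Asada. The design of open-loop manipulator arms with decoupled and configuration-invariant inertia tensors. \emph{Journal of Dynamic Systems, Measurement, and Control}, 109(3):268--275, 1987.

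\end{thebibliography}

\end{document}
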